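\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newcommand{\FFD}{\mathsf{FFD}}
\newcommand{\FFDq}{\mathsf{FFDq}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{The capacity threshold $9/8$ for the long-run $11/9$ bound of $\FFD$ in $q$-times bin packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $q$-times bin packing, every item of a multiset $D$ must be placed in $q$ different bins of capacity $S$. The algorithm $\FFDq$ runs First Fit on $D_q$, the list of $q$ consecutive sorted copies of $D$. Baghel gave the bound $\frac{11}{9}\OPT(D_q)+3q$ for some special cases and asked whether it is tight.

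We show that a term linear in $q$ is unavoidable even if the algorithm has larger bins than the optimum, and we find the exact enlargement at which this stops being true. Let $\FFDq_C$ be the number of bins used with capacity $C\ge S$, while the optimum keeps capacity $S$. Every $D$ has a constant $K(D)$ such that
\[
\FFDq_C(D_q)\le \tfrac{11}{9}\OPT(D_q)+K(D)\qquad\text{for all }q
\]
if and only if $C\ge\frac98S$. More precisely, consider the long-run ratio, in which $D$ is fixed and $q\to\infty$. For each integer $j\ge2$, its worst-case value is at least $\frac{4j}{3j+1}$ when $C<(1+\frac1{2j})S$. It is exactly $\frac65$ when $\frac98S\le C<\frac76S$. The same examples show that for every $q\ge4$, matching the optimum requires capacity at least $\frac54S$. For $q=1$, capacity $\frac{13}{11}S$ is known to suffice.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

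An instance of \emph{$q$-times bin packing} ($q$BP) consists of a multiset $D$ of item sizes, a capacity $S$ and an integer $q\ge1$. We look for the fewest bins, each of total size at most $S$, such that
\begin{enumerate}
\item[C1:] no bin holds two copies of the same item, and
\item[C2:] every item has $q$ copies in the packing.
\end{enumerate}
Baghel, Ravsky and Segal-Halevi \cite{BRS24,BRS26} introduced the problem as a model of electricity distribution. The items are households, $S$ is the supply, and a bin is a set of households connected at the same time. The demands are given, and the planner may take $q$ large to obtain a finer schedule. The behaviour of an algorithm for fixed $D$ and growing $q$ is therefore of direct interest.

Their generalization of First Fit Decreasing, $\FFDq$, makes $q$ passes over the sorted list. It puts each copy into the first bin that has room for it and respects C1. They conjectured the bound $\frac{11}{9}\OPT(D_q)+\frac69$. Baghel \cite{Baghel} gave the bound $\frac{11}{9}\OPT(D_q)+3q$ in several cases, distinguished by the size of the item that opens the last bin. For fixed $D$, the term $3q$ has the same order as the optimum, so it matters whether this term can be removed.

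It cannot, and we measure how persistent it is by giving the algorithm bins of capacity $C\ge S$. In the application, this means extra supply. Our contributions are the following.
\begin{itemize}
\item For each $j\ge2$ we construct an instance with $j+3$ items on which the ratio tends to $\frac{4j}{3j+1}$ as $q\to\infty$, for every $C<(1+\frac1{2j})S$. Consequently, the factor $\frac{11}{9}$ needs an additive term linear in $q$ whenever $C<\frac98S$. This already happens within the special cases of \cite{Baghel}.

\item We prove that no example can go past $\frac98$. If $C\ge\frac98S$, then for every fixed $D$,
\[
\FFDq_C(D_q)\le\tfrac65\OPT(D_q)+o(q)\qquad(q\to\infty).
\]
The constant $\frac65$ is best possible for $\frac98S\le C<\frac76S$. This bound needs no restriction on the item sizes or on the last bin, and it takes most of the work.
\end{itemize}

Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:def} fixes the notation. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:conc} lists what remains open.

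\section{Literature Review}
\label{sec:lit}

Johnson \cite{Johnson} proved that $\FFD$ has asymptotic ratio $\frac{11}{9}$, and Baker \cite{Baker} gave a shorter proof. The best additive constant is $\frac69$ \cite{Dosa,DLHT}. We use the classical tool of these papers, weighting functions.

$\FFD$ with enlarged bins was studied by Coffman, Garey and Johnson \cite{CGJ} in their analysis of the scheduling algorithm MULTIFIT. With capacity $\frac{13}{11}S$, $\FFD$ never uses more bins than the optimum does with capacity $S$ \cite{Yue}. No smaller factor has this property \cite{Friesen}.

For $q$BP, the closest earlier results are the upper bound of \cite{Baghel} and the lower bound $\frac76\OPT(D_q)+1$ of \cite{BRS24,BRS26}. Both concern $C=S$. We know of no earlier analysis of $\FFDq$ with enlarged bins, and our proofs use neither result.

Our passage from the algorithm to a static problem (Lemma~\ref{lem:fluid}) adapts an idea from queueing theory. It is the fluid-limit analysis of longest-queue-first scheduling by Dimakis and Walrand \cite{DW}, in the quantitative ``local pooling'' form of Joo, Lin and Shroff \cite{JLS}. The bound for the static problem (Lemma~\ref{lem:static}) is the new part.

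\section{Definitions and Notations}
\label{sec:def}

Items have sizes in $(0,S]$, and items of equal size are regarded as distinct. We use the same letter for an item and its size. The total size of a set $B$ is $s(B)$, and $B$ is \emph{feasible} if $s(B)\le S$.

The list $D_q$ consists of $q$ copies of $D$, each in non-increasing order. Packing the $t$th copy of $D$ is \emph{round} $t$. We write $\OPT(D_q)$ for the optimum with capacity $S$, and $\FFDq_C(D_q)$ for the number of bins that $\FFDq$ uses with capacity $C\ge S$. For $c\ge1$, the \emph{long-run ratio} is
\[
R(c)=\sup_D\ \limsup_{q\to\infty}\frac{\FFDq_{cS}(D_q)}{\OPT(D_q)}.
\]
By scaling, it does not depend on $S$.

A weighting function $W\ge0$ on a nonempty set $A$ of items is \emph{valid} if every feasible subset of $A$ has weight at most $S$. For example, the sizes themselves are valid weights. Let
\[
\Lambda(A)=\max\{W(A)/S : W\text{ is valid}\}.
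\]
Clearly $\Lambda(A)\ge1$. Summing valid weights over the bins of an optimal packing gives
\begin{equation}\label{eq:dual}
\OPT(D_q)\ge q\Lambda(D)\ge q\Lambda(A)\qquad\text{for every nonempty }A\subseteq D.
\end{equation}

\begin{definition}
A set $B\subseteq A$ is \emph{maximal} in $A$ if $s(B)\le C$ and $s(B)+i>C$ for every $i\in A\setminus B$. A \emph{balanced family} on $A$ assigns a \emph{frequency} $y_B\ge0$ to each maximal set $B$, such that $\sum_{B\ni i}y_B=1$ for every $i\in A$. Its \emph{rate} is $\sum_By_B$.
\end{definition}

\section{$\FFDq$ Lower Bound and the Capacity Threshold}
\label{sec:main}

We begin with the smallest member of our family of examples.

\begin{example}
Let $D=\{2,2,1,1,1\}$ and $S=4\le C<5$. The first round creates the bins $\{2,2\}$ and $\{1,1,1\}$. The second bin has no room for an item of size $2$, and C1 excludes the other items. So every round creates two such bins, and four rounds use eight bins. Seven bins suffice: six of the form $\{2,1,1\}$ and one of the form $\{2,2\}$.
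\end{example}

\begin{proposition}\label{prop:lower}
Let $j\ge2$ be an integer and let $S=2j\le C<2j+1$. Let $D$ consist of two items of size $j$ and $j+1$ items of size $1$. Then for every $q\ge1$,
\[
\FFDq_C(D_q)=2q\qquad\text{and}\qquad\OPT(D_q)=\Big\lceil\frac{(3j+1)q}{2j}\Big\rceil.
\]
\end{proposition}

\begin{proof}
Call the two larger items $a$ and $a'$. In the first round they share a bin, which then has no room for a unit item. All unit items go to a second bin. That bin refuses later unit items by C1, and it refuses $a$ and $a'$ because $(j+1)+j>C$. Thus neither bin is used again, and every round repeats the first.

The total size shows that $\OPT(D_q)$ is at least the stated value. For a matching packing, list the unit items cyclically $q$ times. Cut this list into $m=\lceil(j+1)q/j\rceil\le2q$ consecutive blocks of length at most $j$. The items in a block are distinct. From the alternating list $a,a',a,a',\ldots$ of length $2q$, give one of the first $m$ entries to each block. Pack the remaining entries in consecutive pairs. The number of bins is
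\[
m+\Big\lceil\frac{2q-m}{2}\Big\rceil=q+\Big\lceil\frac m2\Big\rceil=q+\Big\lceil\frac{(j+1)q}{2j}\Big\rceil.\qedhere
\]
\end{proof}

In this example no item ever has a choice between open bins. The lower bound therefore also holds for Best Fit, and for any other rule that opens a bin only when it must.

We now state the main theorem.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] If $j\ge2$ is an integer and $1\le c<1+\frac1{2j}$, then $R(c)\ge\frac{4j}{3j+1}$.
\item[(ii)] If $c\ge\frac98$, then $R(c)\le\frac65$.
\end{enumerate}
In particular, $R(c)\ge\frac{16}{13}$ for $1\le c<\frac98$, and $R(c)=\frac65$ for $\frac98\le c<\frac76$.
\end{theorem}

\begin{corollary}\label{cor:threshold}
Fix $C\ge S$. The following are equivalent.
\begin{enumerate}
\item[(1)] For every $D$ there is a constant $K(D)$ such that $\FFDq_C(D_q)\le\frac{11}{9}\OPT(D_q)+K(D)$ for all $q$.
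\item[(2)] $C\ge\frac98S$.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose $C\ge\frac98S$. Since $\frac65<\frac{11}{9}$, part (ii) gives $\FFDq_C(D_q)\le\frac{11}{9}\OPT(D_q)$ for all but finitely many $q$. If $C<\frac98S$, then Proposition~\ref{prop:lower} with $j=4$ gives
\[
\FFDq_C(D_q)-\frac{11}{9}\OPT(D_q)\ge2q-\frac{11}{9}\cdot\frac{13q+7}{8}=\frac{q-77}{72}.\qedhere
\]
\end{proof}

Proposition~\ref{prop:lower} has two further consequences.
\begin{itemize}
\item The excess over $\frac{11}{9}\OPT(D_q)$ is at least $\frac{3j-11}{18j}q-\frac{11}{9}$. So the conjecture of \cite{BRS24,BRS26} fails for every $C<\frac98S$. At $C=S$, the coefficient $3$ of \cite{Baghel} cannot be lowered below $\frac16$. For $j\ge3$ the last bin is opened by an item of size $\frac{S}{2j}\le\frac2{11}S$, so these examples belong to case (A1) of that paper.
\item For $j=2$ and $q\ge4$ we have $\lceil7q/4\rceil<2q$. So for each $q\ge4$, no capacity below $\frac54S$ guarantees $\FFDq_C(D_q)\le\OPT(D_q)$.
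\end{itemize}

Part (i) of the theorem is immediate from Proposition~\ref{prop:lower}. Part (ii) follows from \eqref{eq:dual} and the next two lemmas, taking $\rho=\frac65\Lambda(D)$.

\begin{lemma}\label{lem:fluid}
Suppose that every balanced family on every nonempty $A\subseteq D$ has rate at most $\rho$. Then $\limsup_{q\to\infty}\FFDq_C(D_q)/q\le\rho$.
\end{lemma}

\begin{proof}
Run infinitely many rounds on initially empty bins $1,2,\ldots$, offering each copy to the bins in order until one accepts it. Let $B_b\subseteq D$ be the final content of bin $b$. Let $n_i(b)$ be the number of sets among $B_1,\ldots,B_b$ that contain $i$.

\paragraph{Part 1: the least served items have priority.}
A bin that has accepted or refused a copy of $i$ refuses all later copies. Hence successive copies of $i$ go to bins of increasing index, and
\begin{equation}\label{eq:count}
\FFDq_C(D_q)=\min\{b:\min_i n_i(b)\ge q\}.
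\end{equation}
Moreover, $i$ is first offered to bin $b$ in round $n_i(b-1)+1$.

Suppose $A\subseteq D$ satisfies $n_i(b-1)<n_{i'}(b-1)$ for all $i\in A$ and $i'\notin A$. Then bin $b$ is offered every item of $A$ before any other item. A first offer is refused only for lack of room. So $B_b\cap A$ is maximal in $A$.

\paragraph{Part 2: the limit.}
Choose $b_k\to\infty$ along which $\min_i n_i(b)/b$ tends to its lower limit. Interpolate each $n_i$ linearly. The functions $t\mapsto n_i(b_kt)/b_k$ on $[0,1]$ are $1$-Lipschitz and vanish at $0$. Passing to a subsequence, we may assume that they converge uniformly to Lipschitz functions $f_i$. Put $f=\min_if_i$.

At almost every $t\in(0,1)$, both $f$ and all the $f_i$ are differentiable. Fix such a $t$, and let $A=\{i:f_i(t)=f(t)\}$ and $p=f'(t)$. For $i\in A$ the function $f_i-f$ has a minimum at $t$, so $f_i'(t)=p$.

In a neighbourhood of $t$, each $f_i$ with $i\in A$ lies below each $f_{i'}$ with $i'\notin A$ by a fixed margin. By Part 1, for small $h>0$ and all large $k$, every bin with index in $(b_kt,\,b_k(t+h)]$ meets $A$ in a maximal set. Therefore the vector
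\[
\Big(\frac{f_i(t+h)-f_i(t)}{h}\Big)_{i\in A}
\]
lies in the convex hull of the indicator vectors of the maximal subsets of $A$. Letting $h\to0$, so does $(p,\ldots,p)$. Maximal sets are nonempty, so $p>0$. Dividing the convex coefficients by $p$ gives a balanced family of rate $1/p$, and hence $p\ge1/\rho$.

Integrating gives $\liminf_b\min_in_i(b)/b=f(1)\ge1/\rho$. Together with \eqref{eq:count}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:static}
If $C\ge\frac98S$, then every balanced family on a nonempty set $A$ has rate at most $\frac65\Lambda(A)$.
\end{lemma}

We prove Lemma~\ref{lem:static} through two propositions and three cases. Take a counterexample with $|A|$ as small as possible, over all choices of $S$ and $C\ge\frac98S$. Scale it so that $S=24$ and $C\ge27$. Let $r$ be its rate, and call the maximal subsets of $A$ \emph{bins}. We will use the following facts throughout.
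\begin{enumerate}
\item[P1] Every valid $W$ has $W(A)<20r$. In particular, $s(A)<20r$.
\item[P2] Every weighting function satisfies $W(A)=\sum_By_BW(B)$. So no valid $W$ gives every bin weight at least $20$.
\item[P3] If $B$ is a bin and $i\notin B$, then $s(B)+i>27$.
\end{enumerate}
Since $r>\frac65\Lambda(A)>1$, the set $A$ itself is not a bin.

\begin{proposition}\label{prop:reduce}
Every bin contains at least two items and omits at least two items.
\end{proposition}

\begin{proof}
Suppose $\{m\}$ is a bin. Then $m$ fits with no other item, so the other bins form a balanced family of rate $r-1$ on $A\setminus\{m\}$. Giving $m$ weight $24$ shows that $\Lambda(A)\ge\Lambda(A\setminus\{m\})+1$. By minimality, $r\le\frac65\Lambda(A)$, a contradiction.

Now suppose $A'=A\setminus\{m\}$ is a bin. It is the only bin without $m$, so its frequency is $r-1$. The bins containing $m$ therefore cover each item of $A'$ with frequency $2-r$, and $r\le2$. If $m+i>24$ for some $i\in A'$, then weight $24$ on each of $m$ and $i$ contradicts P1.

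So all items of $A'$ have size at most $S'=24-m$. Put $C'=C-m$, and note that $C'\ge\frac98S'$. Deleting $m$ from the bins that contain it gives nonempty sets that are maximal in $A'$ for capacity $C'$. Thus $r<2$. Dividing their frequencies by $2-r$ gives a balanced family of rate $1/(2-r)$.

Let $\Lambda'\ge1$ be the value of $\Lambda(A')$ for capacity $S'$. Minimality gives $1/(2-r)\le\frac65\Lambda'$, that is,
\[
20r\le40-\frac{50}{3\Lambda'}.
\]
Rescale a weighting function that attains $\Lambda'$ so that $A'$ has weight $24$. Subsets of size at most $S'$ then have weight at most $24/\Lambda'$. Give $m$ weight $24-24/\Lambda'$. The result is valid on $A$, and its total is $48-24/\Lambda'>40-50/(3\Lambda')$. This contradicts P1.
\end{proof}

Let $Q$ be a bin of least total size, let $O=A\setminus Q$, and let $z$ be a smallest item of $A$. Write
\[
k=|Q|,\qquad s(Q)=20-\delta,\qquad z=7-\eps.
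\]
Then $k\ge2$ and $|O|\ge2$. By P2 we have $\delta>0$, while $\eps$ may for now have either sign. By P3, every $O$-item is larger than $7+\delta$.

The bins without $z$ have total frequency $r-1$, and each has size above $20+\eps$. Thus $20r>s(A)\ge(r-1)(20+\eps)+20-\delta$, which gives
\begin{equation}\label{eq:key}
\delta>(r-1)\eps.
\end{equation}
Also $20r>s(Q)+2(7+\delta)=34+\delta$, so $\eps<20\delta/(14+\delta)$. Since $\delta^2-5\delta+14>0$, it follows that
\begin{equation}\label{eq:eps}
\eps<1+\delta\qquad\text{and}\qquad\eps<2\delta.
\end{equation}
In particular, $o+z>13$ for every $o\in O$. This and P3 give one more fact.
\begin{enumerate}
\item[P4] A feasible set with an $O$-item contains at most $k-1$ items of $Q$. A feasible set with at least two $O$-items has at most three items.
\end{enumerate}

\begin{proposition}\label{prop:three}
We have $k\ge3$.
\end{proposition}

\begin{proof}
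Suppose $k=2$. By P4, feasible sets have at most three items, and a feasible triple contains at least two $O$-items. Give weight $8$ to each item that lies in a feasible triple, and weight $12$ to the others. This is valid. By P2 and Proposition~\ref{prop:reduce}, some bin $B$ consists of exactly two items of weight $8$.

An item of weight $8$ forms a feasible triple with an $O$-item and one further item. It is therefore smaller than $24-(7+\delta)-z=10-\delta+\eps$. If $z\notin B$, then $s(B)+z<27-2\delta+\eps<27$ by \eqref{eq:eps}. If $B=\{z,i\}$, a feasible triple containing $i$ has an item $i'\notin B$, and $z+i+i'\le24$ because $z$ is smallest. Both possibilities contradict P3.
\end{proof}

From $s(Q)\ge3z$ we now obtain
\begin{equation}\label{eq:epslow}
\eps\ge(1+\delta)/3.
\end{equation}
So $z<7$, and $z\in Q$. There are three cases:
\begin{enumerate}
\item[(a)] every $O$-item is larger than $12$;
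\item[(b)] some $O$-item is at most $12$, and $|O|=2$;
\item[(c)] some $O$-item is at most $12$, and $|O|\ge3$.
\end{enumerate}

\paragraph{Case (a):} Put $u=|O|\ge2$ and $\alpha=s(Q)$. For $o\in O$ let $\gamma_o=24-o$. Then $\gamma_o<12$, and $\gamma_o+3<\alpha$ by P3. Let $G=\sum_{o\in O}\gamma_o$ and $\eta=\max\{0,1-G/\alpha\}$.

A feasible set contains at most one $O$-item. So the following two weighting functions are valid:
\begin{itemize}
\item weight $24$ on each $O$-item and $0$ on each $Q$-item;
\item weight $24(1-\gamma_o/\alpha)$ on $o\in O$ and $24i/\alpha$ on $i\in Q$.
\end{itemize}
By P1, $24(u+\eta)<20r$. With $\pi=u+1-r$ and $u\ge2$, this gives
\begin{equation}\label{eq:pi}
\pi<\tfrac35-\tfrac65\eta.
\end{equation}

We now bound $\pi$ from below. Let $h_B=|B\cap O|$. The only bin with $h_B=0$ is $Q$. Hence $\sum_{B\ne Q}y_B(h_B-1)=u-r+y_Q$, and for each $i\in Q$,
\begin{equation}\label{eq:identity}
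\sum_{B\ne Q}y_B\big(h_B-1+[i\in B]\big)=\pi.
\end{equation}
Here $[i\in B]$ is $1$ if $i\in B$ and $0$ otherwise. Define $m_o=\max\{\gamma_o+3-z,\,z\}$, and let $m=m_{o^*}$ be the largest of these numbers. Note that $z\le m\le\alpha-z$. Every bin $B\ne Q$ satisfies
\begin{equation}\label{eq:perbin}
(h_B-1)\alpha+s(B\cap Q)\ \ge\sum_{o\in B\cap O}m_o-(m-z)\big(h_B-1+[z\in B]\big),
\end{equation}
for the following reasons.
\begin{itemize}
\item If $h_B\ge2$, the right side is at most $m+(h_B-1)z\le(h_B-1)\alpha$.
\item If $h_B=1$ and $z\in B$, the right side is at most $z\le s(B\cap Q)$.
\item If $B\cap O=\{o\}$ and $z\notin B$, then $s(B\cap Q)>\gamma_o+3-z$ by P3. Also $s(B\cap Q)\ge z$ by Proposition~\ref{prop:reduce}.
\end{itemize}
Multiply \eqref{eq:perbin} by $y_B$ and sum over $B\neq Q$. The left side becomes $\pi\alpha$, as we see by multiplying \eqref{eq:identity} by the size of $i$ and summing over $i\in Q$. Since $\pi<\frac35$,
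\[
\pi\alpha\ \ge\ \sum_{o\in O}m_o-\pi(m-z)\ \ge\ \tfrac25m+\tfrac35z+\sum_{o\ne o^*}m_o.
\]
The terms on the right satisfy
\begin{align*}
\tfrac25m+\tfrac35z&\ge\tfrac25\gamma_{o^*}+\tfrac{6+z}{5}>\tfrac35\gamma_{o^*}+\tfrac{z-6}{5}&&\text{since }\gamma_{o^*}<12,\\
m_o&\ge\tfrac35(\gamma_o+3-z)+\tfrac25z=\tfrac35\gamma_o+\tfrac{9-z}{5}.
\end{align*}
There is at least one $o\ne o^*$, and $z<7$. Therefore $\pi\alpha>\frac35G\ge\frac35(1-\eta)\alpha$. This contradicts \eqref{eq:pi}.

\paragraph{Case (b):} Write $O=\{a,a'\}$ with $a\le a'$, so that $a\le12$. Let $\nu$ be the total frequency of the bins that contain both. The bins with $a$ but not $a'$ have total frequency $1-\nu$, and so do those with $a'$ but not $a$. Thus $r=2+y_Q-\nu$.

Suppose a bin $B$ has a single $O$-item $o$, and $o\le13$. We claim that $B$ omits exactly one item of $Q$. It omits at least one because $Q$ is maximal. If it omitted both $i$ and $i'$, then \eqref{eq:eps} would give
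\[
s(B)+i\le s(Q)+o-i'\le(20-\delta)+13-(7-\eps)<27,
\]
contrary to P3.

So each bin with $a$ but not $a'$ has $k-1$ items of $Q$. Each bin with $a'$ but not $a$ has at least one, by Proposition~\ref{prop:reduce}. Counting the items of $Q$ with their frequencies gives $k\ge ky_Q+k(1-\nu)$. Hence $y_Q\le\nu$ and $r\le2$.

By P1, every valid weighting function now has total below $40$. In particular $s(A)<40$. Since $s(Q)+a>27$, we get $a'<13$, so the claim applies to $a'$ as well. There are two subcases.

\begin{itemize}
\item \textbf{Suppose $a+a'+z\le27$.} Give $a$ and $a'$ their sizes as weights. Give every $Q$-item weight $s(Q)/k$, which lies in $[z,7)$. The total weight is $s(A)$.

The bin $Q$ has weight $20-\delta$. A bin with a single $O$-item $o$ has weight $o+s(Q)-s(Q)/k>20$. A bin with both $O$-items has a third item by P3, so its weight exceeds $21+2\delta-\eps>20+\delta$. By P2,
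\[
s(A)\ge20r+\delta(\nu-y_Q)\ge20r,
\]
which contradicts P1.

\item \textbf{Suppose $a+a'+z>27$.} We have $a+a'\le24$, since otherwise weight $24$ on each of them would be valid. Thus $z>3$. Also $a'>(27-z)/2$, so $a'+4z>(27+7z)/2>24$.

Let $t=\min\{3,k-1\}$. A feasible set has at most $t$ items of $Q$ if it contains $a'$, at most $k-1$ if it contains $a$, and none if it contains both. Put $\omega=24/(k-1+t)$. Then the weights
\[
W(a)=t\omega,\qquad W(a')=(k-1)\omega,\qquad W(i)=\omega\quad(i\in Q)
\]
are valid. Their total is $42$ if $k=3$, and $24+24k/(k+2)\ge40$ if $k\ge4$. This contradicts P1.
\end{itemize}

\paragraph{Case (c):} Some $O$-item lies in $(7+\delta,12]$, so $\delta<5$. Now $20r>s(Q)+3(7+\delta)=41+2\delta$, and \eqref{eq:key} gives $\eps<20\delta/(21+2\delta)$.

If $k\ge4$, then $s(Q)\ge4z$ gives $\eps\ge(8+\delta)/4$. The two bounds on $\eps$ imply $2\delta^2-43\delta+168<0$. But this polynomial decreases on $[0,5]$ and equals $3$ at $5$. Hence $k=3$.

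By P4, feasible sets have at most three items, so weight $8$ on every item is valid. Therefore
\begin{equation}\label{eq:eight}
20r>8|A|\ge48.
\end{equation}
In particular $r>2$, and $\delta>\eps$ by \eqref{eq:key}.

Consider the bins with exactly two items. None of them lies inside $Q$. If both items are in $O$, their total exceeds $20+\eps$, so one of them exceeds $10$. Otherwise the bin is $\{o,i\}$ with $o\in O$ and $i\in Q$. Applying P3 to another item $i'\in Q$ gives
\begin{equation}\label{eq:heavy}
o>27-i-i'\ge27-(s(Q)-z)=14+\delta-\eps.
\end{equation}
So every two-item bin contains an $O$-item larger than $10$.

There are at least two such $O$-items. Otherwise the two-item bins would have total frequency at most $1$, giving $8|A|\ge24r-8>20r$, contrary to \eqref{eq:eight}. Moreover, an $O$-item larger than $10$ lies in no feasible triple with another $O$-item, because $10+(7+\delta)+(7-\eps)>24$.

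We claim that \emph{no feasible triple contains two $O$-items, and $\delta>1.7\eps$.}
\begin{itemize}
\item Suppose $|O|=3$. Any two $O$-items include one larger than $10$, which proves the first assertion. Weights $12$ on $O$ and $6$ on $Q$ are then valid, with total $54$. So $r>2.7$, and \eqref{eq:key} gives the second assertion.

\item Suppose $|O|\ge4$. Then $r>2.8$ by \eqref{eq:eight}. By \eqref{eq:key} and \eqref{eq:epslow}, $\delta>0.6(1+\delta)$. So $\delta>1.5$, and no three $O$-items are feasible. Give weight $12$ to the $O$-items larger than $10$, weight $9$ to the other $O$-items, and weight $6$ to the $Q$-items. This is valid and has total at least $60$, so $r>3$. Now $\delta>2\eps\ge\frac23(1+\delta)$, so $\delta>2$. Two $O$-items and a third item therefore have total size above $21+2\delta-\eps>21+\frac32\delta>24$.
\end{itemize}

Finally, use the weighting function in Table~\ref{tab:c}.

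\begin{table}[ht]
\centering
\begin{tabular}{l|c}
Item & Weight\\ \hline
$i\in Q$ & $7$\\ \hline
$o\in O$ with $o\le14+\delta-\eps$ & $10$\\ \hline
$o\in O$ with $o>14+\delta-\eps$ & $14$
\end{tabular}
\caption{Weighting function for Case (c)}
\label{tab:c}
\end{table}

Two items of weight $14$ are not feasible together, so feasible pairs have weight at most $24$. A feasible triple has at most one $O$-item. That item cannot have weight $14$: since $\eps<\delta/1.7<3$, the size of the triple would exceed
\[
(14+\delta-\eps)+2z=28+\delta-3\eps>28-1.3\eps>24.
\]
Thus the weighting function is valid.

A bin with at least three items has weight at least $21$. A bin consisting of two $O$-items has weight at least $20$. Every other bin has weight $21$ by \eqref{eq:heavy}. This contradicts P2.

\medskip
All three cases are impossible. This proves Lemma~\ref{lem:static} and completes the proof of Theorem~\ref{thm:main}. \qed

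\section{Conclusion}
\label{sec:conc}

An $\frac{11}{9}$ bound for $\FFDq$ needs an additive term linear in $q$ exactly as long as the algorithm's bins are smaller than $\frac98$ of those of the optimum. At that capacity the long-run ratio drops from at least $\frac{16}{13}$ to exactly $\frac65$. The proof of the upper bound never uses that the rounds are sorted, so it also holds for First Fit on $q$ copies of $D$ in any order.

Several questions remain. Our upper bound is for fixed $D$ and $q\to\infty$, and it gives no explicit value of $K(D)$. We do not know whether one constant works for all $D$. We have determined $R(c)$ only on $[\frac98,\frac76)$. It is natural to ask whether Proposition~\ref{prop:lower} is tight on the other intervals, and whether capacity $\frac54S$ always suffices to match the optimum. Finally, our examples do not contradict the bound $\frac{11}{9}\OPT(D_q)+3q$ at $C=S$. They show that the coefficient of $q$ must be at least $\frac16$, and we leave its exact value open.

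\end{document}
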